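# Quantile Regression Neural Networks with Zellner's Prior: Minimax Rates and Credible Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article studies Bayesian quantile regression with one hidden layer of logistic nodes, a misspecified asymmetric Laplace (ALD) likelihood, and Zellner's prior on the output weights. The covariates have a density on $[0,1]^p$, the errors have exponential tails and a density bounded above and below near the target quantile, and the loss is truncated $L_2$.

For any fixed density on the hidden weights, a suitable prior on the width and a sufficiently large ALD scale, the posterior attains the minimax rate $n^{-s/(2s+p)}$ for every Hölder smoothness $s>0$, adaptively and without a logarithmic factor. With normal hidden weights and a bounded design density, this rate holds up to logarithms for every scale, and also under an inverse gamma prior on the scale. When the scale is large and the width is matched to $s$, credible balls inflated by a constant are honest confidence sets of minimax radius.

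Independent normal priors with fixed variances do worse. Under uniform design and polynomially bounded width, their best worst-case rate is $n^{-s/(2s+p+2)}$, up to logarithms.

The positive results rest on an approximation theorem. With probability at least $1-e^{-ck}$, the span of $k$ logistic nodes drawn from any fixed density approximates every Hölder class at the optimal order $k^{-s/p}$.

## 1. Introduction

Quantile regression (Koenker and Bassett, 1978) describes how covariates act on a chosen part of the response distribution. Its usual Bayesian version treats the asymmetric Laplace distribution as a working likelihood (Yu and Moyeed, 2001). For linear models, Sriram et al. (2013) proved that the resulting posterior is consistent even when the responses are not ALD.

Jantre, Bhattacharya and Maiti (2020) replaced the linear predictor by a logistic network, obtaining the Bayesian quantile regression neural network (BQRNN). Building on Lee (2000), they studied its consistency under independent normal priors. Their proofs take the responses to be ALD with unit scale and give no rate. They also report trying the data-dependent prior of Zellner (1986), and leave its theoretical justification open. Three questions therefore remain: how accurate the method is under misspecification, whether its posterior uncertainty can be trusted, and which of the two priors should be used.

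Most rate theory for Bayesian networks concerns ReLU-type activations. Polson and Ročková (2018), Kong and Kim (2025) and Castillo and Egels (2025) obtain minimax rates up to logarithms for deep networks. Agapiou et al. (2026) and Nguyen et al. (2026) do so for tempered posteriors of shallow networks. Ohn (2026) removes the logarithm for deep networks in Gaussian regression. He obtains adaptive confidence balls by correcting the radius or perturbing the prior, and identifies the lack of a lower bound on the posterior spread as an obstacle. Franssen and Szabó (2022) obtain coverage using sample splitting and logarithmic inflation.

On the approximation side, Mhaskar (1996) showed that $k$ logistic nodes achieve the order $k^{-s/p}$ when their weights are carefully placed. A Bayesian analysis needs good weights to have substantial prior probability. Known bounds for random nodes include those for targets in the associated kernel space (Rahimi and Recht, 2008; Bach, 2017), and those for powers of ReLU over a bounded range of smoothness (Liu et al., 2025).

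In this article we show that Zellner's prior is rate optimal and that the independent normal prior is not. Two ingredients appear to be new. The first is that Mhaskar's order holds for randomly drawn nodes, for all $s$ at once, with exponentially high probability and no logarithmic loss. The second is a way of handling the random determinant in Zellner's prior without any assumption on the conditioning of the design matrix. It bounds the out-of-sample error from above and the posterior spread from below, at the same order.

Section 2 describes the working likelihood and the assumptions. Section 3 presents the prior and the results on contraction and coverage, with outlines of the proofs. Section 4 treats independent normal priors, and Section 5 concludes. The lemmas and the proofs of the theorems are in Appendices A and B.

## 2. Bayesian Quantile Regression

Fix $\tau\in(0,1)$ and let $I=[0,1]^p$. The data $\mathcal D_n$ are independent copies $(X_i,Y_i)$, $i\le n$, of $(X,Y)$. Let $\mu_0$ be the conditional $\tau$-quantile function, and put $\varepsilon=Y-\mu_0(X)$. The following assumption is in force throughout.

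**Assumption A.** $X$ has a Lebesgue density on $I$. There is a constant $K\ge2$ such that $\|\mu_0\|_\infty\le K$ and, conditionally on every $X=x$:

1. $P(\varepsilon\le0\mid x)=\tau$;
2. on $[-1/K,1/K]$, the law of $\varepsilon$ has a density between $1/K$ and $K$;
3. $E(e^{|\varepsilon|/K}\mid x)\le K$.

The errors may be skewed and heteroscedastic. If a bound on $\mu_0$ is known, condition 3 can be enforced by clipping the responses well beyond that bound, which leaves $\mu_0$ unchanged.

Let $\rho_\tau(u)=u\{\tau-1(u<0)\}$. The working ALD density is $\tau(1-\tau)\sigma^{-1}\exp\{-\rho_\tau(y-\mu(x))/\sigma\}$. Write
$$z_i(u)=\rho_\tau(\varepsilon_i-u)-\rho_\tau(\varepsilon_i),\qquad Z_n(\mu)=\sum_{i=1}^n z_i\big(\mu(X_i)-\mu_0(X_i)\big).$$
A prior $\Pi$ on $\mu$ gives the posterior $\Pi(d\mu\mid\mathcal D_n)\propto R(Z_n(\mu))\,\Pi(d\mu)$, where
$$R(z)=e^{-z/\sigma}\qquad\text{or}\qquad R(z)=(1+z/B_n)^{-n-a_0}.\tag{2.1}$$
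The first form applies when $\sigma$ is fixed. The second, with $B_n=b_0+\sum_i\rho_\tau(\varepsilon_i)$, results from integrating out an independent inverse gamma prior $IG(a_0,b_0)$ on $\sigma$.

We measure error in the truncated $L_2$ metric
$$D(\mu,\mu')=\big[E\min\{(\mu(X)-\mu'(X))^2,1\}\big]^{1/2},$$
where $X$ is a new covariate. After clipping $\mu$ to $[-K,K]$, its ordinary $L_2$ distance from $\mu_0$ is at most $2K\,D(\mu,\mu_0)$.

Let $\mathcal H^s$ be the Hölder ball of smoothness $s$ and radius $K$ on $I$. Let $E_m(f)$ be the uniform distance on $I$ from $f$ to the polynomials of degree at most $m$. By Jackson's theorem, $E_m(f)\le Cm^{-s}$ on $\mathcal H^s$.

We write $\ell=\log n$. The positive constants $c,C$ may change from line to line. They may depend on $p,\tau,K,s$ and fixed hyperparameters, but not on $n$, the width or the particular $\mu_0$.

## 3. Bayesian Quantile Regression Neural Network with Zellner's Prior

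### 3.1 Model

Let $\psi(u)=1/(1+e^{-u})$. For $\gamma=(b,w)\in\mathbb R^{1+p}$, put $\phi_\gamma(x)=\psi(b+w^Tx)$. A network of width $k$ is
$$\mu(x)=\beta_0+\sum_{j=1}^k\beta_j\phi_{\gamma_j}(x).$$
Put $d=k+1$, $\boldsymbol\gamma=(\gamma_1,\dots,\gamma_k)$ and $V_{\boldsymbol\gamma}=\operatorname{span}\{1,\phi_{\gamma_1},\dots,\phi_{\gamma_k}\}$. Let $L$ be the $n\times d$ matrix of values of these functions at the $X_i$, and let $G=L^TL$. Given $k$, the prior is
$$\gamma_1,\dots,\gamma_k\overset{iid}\sim\nu,\qquad \beta\mid\boldsymbol\gamma\sim N(0,nG^{-1}).\tag{3.1}$$
Here $\nu$ is any fixed distribution with a Lebesgue density. It may be normal, heavy-tailed or supported on a small cube. For $d\le n$, the matrix $G$ is almost surely invertible by Lemma 7(iv).

For the width we take
$$\pi_n(k)\propto(2\pi n)^{k/2}e^{-\lambda k},\qquad 1\le k\le n/8.\tag{3.2}$$
The first factor cancels the normalizing constant in (3.1). Calibrations of this kind are used by George and Foster (2000) and Gao et al. (2020). With $\|\mu\|_n^2=n^{-1}\sum_i\mu(X_i)^2$, the posterior is proportional to
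$$e^{-\lambda d}\,R(Z_n(\mu))\,(\det G)^{1/2}\,e^{-\|\mu\|_n^2/2}\,d\beta\,\nu^k(d\boldsymbol\gamma).\tag{3.3}$$
Neither the weights nor the network output is truncated.

### 3.2 Theoretical Validity: Posterior Contraction

Our main result is a finite-sample bound.

**Theorem 1.** *There are constants $\sigma_*,\lambda_*$ depending only on $(\tau,K)$, and $C$ depending only on $(p,\tau,K,\nu)$, with the following property. Under the prior (3.1)–(3.2), with scale $\sigma\ge\sigma_*$, penalty $\lambda\ge\lambda_*+\log\sigma$ and $n\ge8$,*
$$E\int D^2(\mu,\mu_0)\,\Pi(d\mu\mid\mathcal D_n)\le C\inf_{m\ge1}\Big\{E_m(\mu_0)^2+e^{-2m}+\frac{\sigma\lambda m^p}{n}\Big\}.$$
*In particular, for fixed $\sigma,\lambda$ and every $s>0$, the left side is $O(n^{-2s/(2s+p)})$ uniformly over $\mu_0\in\mathcal H^s$. The same bound holds if $\gamma_1,\gamma_2,\dots$ are drawn once from $\nu$ and then frozen, with $E$ also averaging over that draw.*

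This is the minimax order (Stone, 1982), and the prior does not involve $s$. For analytic $\mu_0$ the same posterior has squared error $O(\ell^p/n)$. An ordinary geometric prior on $k$ corresponds to $\lambda\asymp\ell$ and gives the rate $(\ell/n)^{s/(2s+p)}$.

The approximation result behind Theorem 1 involves no statistical model.

**Theorem 2.** *Let $\nu$ have a Lebesgue density. There are $c,C>0$, depending only on $(p,\nu)$, such that the following holds for all integers $m\ge1$ and $k\ge Cm^p$. With $\nu^k$-probability at least $1-e^{-ck}$, simultaneously for all bounded $f$ on $I$,*
$$\inf_{\mu\in V_{\boldsymbol\gamma}}\|f-\mu\|_\infty\le E_m(f)+2e^{-m}\|f\|_\infty .$$

The error over $\mathcal H^s$ is thus $O(k^{-s/p})$. This is the order of the Kolmogorov width, so no linear space of the same dimension has a better order.

The proof uses duality. A signed measure $\xi$ annihilating $V_{\boldsymbol\gamma}$ defines an analytic function $F(\gamma)=\int\phi_\gamma\,d\xi$ that vanishes at the $k$ random nodes. Up to an exponentially small error, all such functions lie in a space of dimension $O(m^p)$. A Vapnik–Chervonenkis bound therefore makes $F$ small on a set of positive measure. Analyticity carries this smallness to $w=0$, where the Taylor coefficients of $F$ are multiples of the moments of $\xi$. Hence $\xi$ nearly annihilates all polynomials of degree $m$.

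For Theorem 1 we write the posterior as a ratio of integrals and use the exponential moment method of Zhang (2006). Theorem 2 controls the denominator. In the numerator, $\det G$ is correlated with the likelihood and can be extremely small. The Cauchy–Binet formula lets us replace it by the determinant of a random half of the sample. The Brascamp–Lieb inequality bounds the integral on that half, and the other half supplies the out-of-sample distance.

The condition $\sigma\ge\sigma_*$ is the usual small learning rate condition for a misspecified likelihood. It can be removed at the price of a logarithm.

**Theorem 3.** *Suppose the density of $X$ is bounded. Use (3.1) with $\nu=N(0,\sigma_1^2I_{p+1})$ and $\pi_n(k)\propto e^{-k\ell^2}$ for $1\le k\le n/\ell^2$. Let $\sigma>0$ be any fixed number, or give it an inverse gamma prior. Then for every $s>0$ there is $C$ such that, uniformly over $\mu_0\in\mathcal H^s$,*
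$$\Pi\big(D(\mu,\mu_0)>C(\ell^2/n)^{s/(2s+p)}\mid\mathcal D_n\big)\overset p\to0 .$$

No part of this procedure depends on $s$, $K$ or the error distribution.

### 3.3 Theoretical Validity: Credible Sets

Honest confidence balls cannot adapt to all smoothness levels (Robins and van der Vaart, 2006), so we now fix the width.

**Theorem 4.** *Fix $s>0$ and $\sigma\ge\sigma_*$. Use (3.1) with a deterministic width $n^{p/(2s+p)}\le k\le n/8$. There are constants $c_*,C_*,C$ such that, for every $\mu_0\in\mathcal H^s$, with probability at least $1-C/k$,*
$$\Pi\big(D(\mu,\mu_0)>C_*\sqrt{k/n}\mid\mathcal D_n\big)\le e^{-k},\qquad \sup_f\Pi\big(D(\mu,f)\le c_*\sqrt{k/n}\mid\mathcal D_n\big)\le e^{-k}.$$
*On this event, every $D$-ball of posterior probability greater than $e^{-k}$, whatever its center, contains $\mu_0$ once its radius is multiplied by $1+C_*/c_*$.*

For $k\asymp n^{p/(2s+p)}$, the smallest credible balls of any fixed level have radius of minimax order. After constant inflation, their coverage tends to one uniformly over $\mathcal H^s$.

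Lower bounds on credible radii by volume comparison appear in Rousseau and Szabó (2020). Here we compare two independent posterior draws and enlarge the design by fictitious covariates. This avoids any need for an identifiable parametrization.

## 4. Comparison with Independent Normal Priors

Consider the prior of Lee (2000) and Jantre et al. (2020). Given $k$, all weights are independent, with
$$\beta_j\sim N(0,\sigma_0^2),\qquad\gamma_j\sim N(0,\sigma_1^2I_{p+1}),\tag{4.1}$$
where $\sigma_0$ and $\sigma_1$ are fixed.

**Theorem 5.** *Let $X$ be uniform, fix $s>0$ and $A\ge1$, and put $\delta_n=n^{-s/(2s+p+2)}$. Use (4.1) with any prior on $k$ supported in $[1,n^A]$. Let $\sigma>0$ be fixed or have an inverse gamma prior.*

*(a) For any error law satisfying Assumption A, there are truths $\mu_{0,n}\in\mathcal H^s$ under which*
$$\Pi\big(D(\mu,\mu_{0,n})\le c\,\delta_n\ell^{-3s}\mid\mathcal D_n\big)\overset p\to0 .$$

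*(b) If the prior on $k$ is supported in $[n^{p/(2s+p+2)},n^A]$, then uniformly over $\mu_0\in\mathcal H^s$,*
$$\Pi\big(D(\mu,\mu_0)>C\delta_n\ell^{s}\mid\mathcal D_n\big)\overset p\to0 .$$

The independent prior thus behaves as if there were two additional covariates, and no polynomially bounded width repairs this.

Informally, nodes of bounded slope reproduce frequency $m$ only with output weights that are exponentially large in $m$. Under (4.1) it is cheaper to use about $m^p$ nodes of slope about $m$, each costing $m^2$ in log prior probability. Zellner's prior depends on the nodes only through their span and does not incur this cost.

## 5. Conclusion

Under Assumption A, Zellner's prior gives the BQRNN minimax contraction rates and, at a suitable width and scale, honest credible balls after constant inflation. Independent normal priors with fixed variances are polynomially slower in the worst case. The frozen version of Theorem 1 also shows that the Metropolis–Hastings updates of the hidden weights, which Jantre et al. (2020) found slow, are not needed for Hölder-optimal rates.

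Some limitations remain. The results without logarithms require $\sigma\ge\sigma_*$. The credible balls use the design distribution and an inflation constant that depends on the model class. The matrix $G$ is severely ill-conditioned, and we have not analyzed numerical precision or mixing times.

## Appendix A. Lemmas for the Contraction and Coverage Proofs

Put $h(u)=\min(u^2,|u|)$. The function $\sqrt h$ is subadditive, so
$$h(u-u')\le2h(u)+2h(u').\tag{A.1}$$
The constants in Lemmas 1 and 3–6 do not depend on $\sigma$ or $\lambda$.

**Lemma 1.** *We have $|z_i(u)|\le|u|$ and $c\,h(u)\le E(z_i(u)\mid X_i)\le Cu^2$. There are $c_1\in(0,1]$ and $\sigma_*\ge2$, depending only on $(\tau,K)$, such that*
$$E(e^{-z_i(u)/\sigma}\mid X_i)\le e^{-c_1h(u)/\sigma}\qquad\text{for all }u\in\mathbb R,\ \sigma\ge\sigma_*/2 .$$

*Proof.* The check function is 1-Lipschitz. The conditional mean equals $\int_0^u\{P(\varepsilon_i\le v\mid X_i)-\tau\}\,dv$, which gives both of its bounds.

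By Jensen's inequality, it suffices to prove the exponential bound for one small value $\eta$ of $1/\sigma$. Put $\tau_*=\min(\tau,1-\tau)$ and $u_0=1+4K\log K/\tau_*$. For $|u|\ge u_0$, use $z_i(u)\ge\tau_*|u|-2|\varepsilon_i|$. If $2\eta K\le1$, then
$$E(e^{-\eta z_i(u)}\mid X_i)\le e^{-\eta\tau_*|u|}K^{2\eta K}\le e^{-\eta\tau_*|u|/2}.$$
For $|u|\le u_0$ and $\eta u_0\le1$, use $e^{-v}\le1-v+v^2$ on $[-1,1]$. The expectation is at most $1-\eta(c-\eta u_0)h(u)$, which suffices for small $\eta$. ∎

**Lemma 2.** *Both functions $R$ in (2.1) are decreasing and log-convex. With probability tending to one,*
$$\sup_\mu R(Z_n(\mu))\le e^{Cn\ell},\qquad R(-y)\le e^{Cy}\ \ (0\le y\le cn),\qquad e^{-Cy}\le R(y)\le e^{-cy}\ \ (0\le y\le n).$$

*Proof.* By Chebyshev's inequality, $cn\le\sum_i\rho_\tau(\varepsilon_i)\le Cn$ with probability tending to one. Also $Z_n(\mu)\ge-\sum_i\rho_\tau(\varepsilon_i)$, so $1+Z_n(\mu)/B_n\ge b_0/B_n$. The claims now follow from (2.1). ∎

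**Lemma 3.** *Let $L$ be any $N\times d$ matrix of rank $d$, with rows $l_i^T$. For all $a\in\mathbb R^N$ and $0<\kappa\le1$,*
$$\det(L^TL)^{1/2}\int_{\mathbb R^d}\exp\Big\{-\kappa\sum_ih(l_i^T\beta-a_i)\Big\}d\beta\le(4/\kappa)^d .$$

*Proof.* Change variables so that $L^TL=I_d$, and discard zero rows. Write $l_i=\sqrt{t_i}\,u_i$ with $|u_i|=1$. Then $0<t_i\le1$, $\sum_i t_i=d$ and $\sum_i t_iu_iu_i^T=I_d$. Under these conditions the geometric Brascamp–Lieb inequality (Ball, 1989) states that, for nonnegative integrable $f_i$,
$$\int\prod_if_i(u_i^T\beta)^{t_i}d\beta\le\prod_i\Big(\int f_i\Big)^{t_i}.$$
Take $f_i(v)=\exp\{-\kappa h(\sqrt{t_i}\,v-a_i)/t_i\}$. Since $h(\sqrt t\,v)/t\ge h(v)$ for $t\le1$, we have $\int f_i\le\int e^{-\kappa h}\le4/\kappa$. ∎

**Lemma 4.** *Let $G=L^TL$ for an $N\times d$ matrix $L$. Let $G_S$ be the corresponding matrix for a uniformly random set $S$ of $N'\ge d$ rows. With $q=\prod_{i=0}^{d-1}(N'-i)/(N-i)$,*
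$$q(\det G)^{1/2}\le E_S(\det G_S)^{1/2}\le q^{1/2}(\det G)^{1/2}.$$

*Proof.* The Cauchy–Binet formula gives $E_S\det G_S=q\det G$. The upper bound follows by Jensen's inequality. The lower bound follows from $\det G_S\le(\det G_S\det G)^{1/2}$. ∎

**Lemma 5.** *Let $\sigma\ge\sigma_*$, $\kappa=c_1/\sigma$ and $1\le k\le n/8$. For every $\boldsymbol\gamma$,*
$$E\int(\det G)^{1/2}\exp\{-Z_n(\mu)/\sigma+\kappa nD^2(\mu,\mu_0)/4\}\,d\beta\le(16/\kappa)^d .$$

*Proof.* Put $\Delta=\mu-\mu_0$. Given the covariates, Lemma 1 bounds the mean of $e^{-Z_n/\sigma}$ by $\prod_ie^{-\kappa h(\Delta(X_i))}$. Apply Lemma 4 with $N'=\lfloor n/2\rfloor$. Every factor of $q$ is at least $1/4$, so
$$(\det G)^{1/2}\le4^dE_S(\det G_S)^{1/2}.$$
Fix $S$ and $\beta$. There are at least $n/2$ covariates outside $S$, independent of those in $S$. Each contributes a factor
$$Ee^{-\kappa h(\Delta(X))}\le1-\kappa D^2(\mu,\mu_0)/2.\tag{A.2}$$
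Together these factors cancel $e^{\kappa nD^2/4}$. By Lemma 3, the remaining integral over $\beta$ is at most $(4/\kappa)^d$. It is zero if $G_S$ is singular. ∎

**Lemma 6.** *(a) Let $Q$ be a law on functions that may depend on the covariates but not otherwise on the data. Suppose $\int\sum_i(\mu-\mu_0)^2(X_i)\,dQ\le v$. Then $\bar Z=\int Z_n\,dQ$ satisfies*
$$E\bar Z\le Cv,\qquad P(\bar Z>Cv)\le1/v,\qquad\int R(Z_n)\,dQ\ge R(\bar Z).$$

*(b) Let $k\le n/8$ and $\delta\le1$. Suppose $\Gamma=\{\boldsymbol\gamma:\inf_{\mu\in V_{\boldsymbol\gamma}}\|\mu-\mu_0\|_\infty<\delta\}$ has $\nu^k(\Gamma)\ge1/2$. Then, for some $Q$ as in (a) with $v=n\delta^2+d$,*
$$W_k:=\iint R(Z_n(\mu))(\det G)^{1/2}e^{-\|\mu\|_n^2/2}\,d\beta\,\nu^k(d\boldsymbol\gamma)\ge c\,R(\bar Z).$$

*Proof.* (a) Given the covariates, $\bar Z$ is a sum of independent terms. By Lemma 1, its conditional mean is at most $Cv$ and its conditional variance is at most $v$. Apply Chebyshev's and Jensen's inequalities.

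(b) For $\boldsymbol\gamma\in\Gamma$, let $\beta^*$ be the first rational vector, in a fixed enumeration, whose network is within $\delta$ of $\mu_0$. Under $Q$, draw $\boldsymbol\gamma$ from $\nu^k(\cdot\mid\Gamma)$ and then $\beta$ from $N(\beta^*,G^{-1})$. The condition in (a) holds with $v=n\delta^2+d$, and $\int\|\mu\|_n^2dQ\le2K^2+4$.

The conditional density of $\beta$ is at most $(\det G)^{1/2}$. Hence $W_k\ge\frac12\int R(Z_n)e^{-\|\mu\|_n^2/2}dQ$. Jensen's inequality and the log-convexity of $R$ finish the proof. ∎

**Lemma 7.** *The logistic function has the following properties.*

*(i) It is holomorphic and bounded by 1 on $|\operatorname{Im}z|\le\pi/2$.*

*(ii) For $T\ge1$, it is within $2Te^{-j/(2T)}$ on $[-T,T]$ of a polynomial of degree at most $j$.*

*(iii) With $a_j=\psi^{(j)}/j!$, for each $j\ge0$ there is $b_j\in[0,1]$ such that $|a_j(b_j)|\ge\pi^{-2j-4}$.*

*(iv) If the $X_i$ are distinct and $d\le n$, then $L$ has rank $d$ for almost every $\boldsymbol\gamma$.*

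*Proof.* On the strip, $\operatorname{Re}e^{-z}\ge0$, which gives (i).

Bernstein's theorem says that a holomorphic function bounded by 1 inside the ellipse with foci $\pm1$ and semi-axis sum $\varrho$ is within $2\varrho^{-j}/(\varrho-1)$, on $[-1,1]$, of a polynomial of degree $j$. Applying it to $\psi(T\cdot)$ with $\varrho=1+1/T$ gives (ii).

For (iii), the case $j=0$ is clear. The expansion
$$\psi(z)=\frac12+\sum_{l\ge0}\frac{2z}{z^2+(2l+1)^2\pi^2}$$
gives $|a_j(0)|\ge2\pi^{-j-1}$ for odd $j$. For even $j\ge2$ it gives $a_j(0)=0$ and $|a_j'(0)|\ge2(j+1)\pi^{-j-2}$. By (i) and Cauchy's estimate, $|a_j''|\le(j+1)(j+2)$ on the real line. Taylor's formula at $b_j=\pi^{-j-2}/(j+2)$ gives the claim.

For (iv), take $0\ne u\in\mathbb R^n$. The analytic function $\gamma\mapsto\sum_iu_i\phi_\gamma(X_i)$ is not identically zero, because its terms have distinct poles in $b$ whenever the $w^TX_i$ are distinct. Each new column therefore almost surely lies outside the span of the preceding ones. ∎

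The next lemma is a form of propagation of smallness (compare Vessella, 1999).

**Lemma 8.** *Let $\Omega\subset\mathbb R^q$ be a cube and let $a,v>0$. There are $r,\alpha,C>0$ with the following property. Suppose $F$ is holomorphic and bounded by 1 on $\{\max_i|\operatorname{Im}\gamma_i|<a\}$, and $|F|\le\eta$ on a subset of $\Omega$ of Lebesgue measure at least $v$. Then $|F|\le C\eta^\alpha$ on every polydisc of radius $r/2$ centered in $\Omega$.*

*Proof.* We use two classical facts about a polynomial of degree $j$. Its supremum on a real cube is at most $(4q/v')^j$ times its supremum on any subset of relative measure $v'$ (Brudnyi and Ganzburg, 1973). By Bernstein's growth inequality, its supremum on the concentric polydisc whose radius is the half-side of the cube is at most $3^{qj}$ times its supremum on the cube.

Put $v'=3^{-q}v/|\Omega|$ and $\Lambda=4q3^q/v'$. Choose $r$ so that $\Lambda qr/a\le1/2$ and $\Omega$ is tiled by cubes of half-side $r/3$. By Cauchy's estimates, $F$ is within $(qr/a)^j$ of its degree $j$ Taylor polynomial on any polydisc of radius $r$ with real center.

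Suppose $|F|\le\eta$ on a proportion $v'$ of a real cube of half-side $r$. The two facts give $|F|\le\Lambda^j\eta+2^{1-j}$ on the corresponding polydisc, for every $j\ge0$. For $\eta\le1$, take $j=\lfloor\log(1/\eta)/\log(2\Lambda)\rfloor$. This gives $|F|\le6\eta^{\alpha_0}$ with $\alpha_0=\log2/\log(2\Lambda)$, a bound that is trivial for $\eta>1$.

By averaging, this step applies to the threefold enlargement of some tile. That enlargement contains all neighboring tiles, so the step can be repeated for each of them. A bounded number of repetitions reaches every tile. ∎

The last two lemmas concern the independent prior and hold for large $n$.

**Lemma 9.** *(a) Let $1\le T\le n$. Consider networks with at most $n^A$ nodes, all $|\beta_j|,|\gamma_j|\le n$, and at most $N$ nodes with $|\gamma_j|>T$. They can be covered by $\exp\{C(T^p\ell^{p+1}+N\ell)\}$ uniform balls of radius $1/(2n)$.*

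*(b) Under (4.1), for every $k\le n^A$, with or without the intercept, $\Pi(\|\mu\|_\infty\le1/n)\ge e^{-C\ell^{2p+1}}$.*

*Proof.* (a) By Lemma 7(ii), the intercept and the nodes with $|\gamma_j|\le T$ sum to within $1/(6n)$ of a polynomial of degree $CT\ell$ and norm at most $n^C$. These polynomials lie in a ball of a space of dimension $C(T\ell)^p$, which gives the first term. The remaining nodes have at most $(p+2)N$ parameters in $[-n,n]$. Their sum is Lipschitz in these parameters with constant $n^C$, so a grid gives the second term.

(b) With probability at least $1/2$, all $|\gamma_j|\le\ell$. Fix such hidden weights and draw two independent output vectors $\beta,\beta'$. By (a) with $T=\ell$ and $N=0$, and the Cauchy–Schwarz inequality, the two networks fall in the same covering ball with probability at least $e^{-C\ell^{2p+1}}$. Since $(\beta-\beta')/\sqrt2$ has the law of $\beta$, the claim follows. ∎

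**Lemma 10.** *Let $f\in\mathcal H^s$, and let $M$ be an integer with $\ell\le M\le n$. There is a network within $CM^{-s}$ of $f$ in the uniform norm, with at most $C(M\ell)^p$ nodes, $|\gamma_j|\le CM$ and $\sum_j|\beta_j|\le CM^{1+p/2}$.*

*Proof.* Extend $f$ to a $2\pi$-periodic function of comparable Hölder norm. By Jackson's theorem it is within $CM^{-s}$ of a sum $\sum_{|\omega|_\infty\le M}A_\omega\cos(\omega^Tx+\theta_\omega)$ over integer vectors $\omega$. Parseval's identity and the Cauchy–Schwarz inequality give $\sum|A_\omega|\le CM^{p/2}$.

The characteristic function of the logistic distribution gives
$$\cos(u+\theta)=\frac{\sinh\pi}{\pi}\int\psi'(u-b)\cos(b+\theta)\,db .$$
For $|u|\le pM$, restricting the integral to $|b|\le(p+1)M$ causes an error of at most $Ce^{-M}$. Integration by parts turns the restricted integral into a signed mixture of the functions $\psi(u-b)$, of total variation at most $CM$. Thus $f$ is within $CM^{-s}$ of a signed mixture of nodes with $|\gamma|\le CM$ and total variation $V\le CM^{1+p/2}$.

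By Lemma 7(ii), replace $\psi$ by one polynomial of degree $CM\ell$, with error at most $M^{-s-1-p/2}$. The mixture then lies in $V$ times the convex hull of the polynomial nodes and their negatives. These form a compact set in a space of dimension $C(M\ell)^p$. Carathéodory's theorem reduces the mixture to $C(M\ell)^p$ terms. Finally, restore $\psi$. ∎

## Appendix B. Theorem Proofs

### B.1 Theorem 2 Proof

Choose $T_0\ge1$ so that $\Omega=[-T_0,T_0]^{p+1}$ has $\nu(\Omega)\ge3/4$, and put $T=(p+1)T_0$. Let $m'=A_0m$, where the integer $A_0$ will be chosen below. By Lemma 7(ii), there is a polynomial $P$ of degree at most $m'$ within $\eta=2Te^{-m'/(2T)}$ of $\psi$ on $[-T,T]$.

For a signed measure $\xi$ on $I$ of total variation at most 1, define
$$F_\xi(\gamma)=\int\psi(b+w^Tx)\,\xi(dx),\qquad\tilde F_\xi(\gamma)=\int P(b+w^Tx)\,\xi(dx).$$
These differ by at most $\eta$ on $\Omega$. The second depends linearly on the moments of $\xi$ of degree at most $m'$. It therefore belongs to a fixed linear space of dimension at most $J=(m'+1)^p$.

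For $\tilde F$ ranging over that space, the sets $\{\tilde F>\eta\}$ have VC dimension at most $J$. Hence the sets $\{\gamma\in\Omega:|\tilde F(\gamma)|>\eta\}$ cut out at most $(ek/J)^{2J}$ subsets of any $k\ge J$ points. By the Vapnik–Chervonenkis inequality (Devroye et al., 1996, Theorem 12.5), their empirical and true probabilities all differ by at most $1/4$, except with probability
$$8(ek/J)^{2J}e^{-k/512}.$$
This is at most $e^{-ck}$ when $k\ge CJ$. We work on the complementary event.

Suppose $\xi$ annihilates $V_{\boldsymbol\gamma}$. Then $F_\xi(\gamma_j)=0$ for all $j$. The set $\{\gamma\in\Omega:|\tilde F_\xi|>\eta\}$ thus contains no sampled node and has $\nu$-measure at most $1/4$. Consequently, $|F_\xi|\le2\eta$ on a subset of $\Omega$ of $\nu$-measure at least $1/2$. By absolute continuity, this subset has Lebesgue measure at least some $v>0$ depending only on $\nu$.

By Lemma 7(i), Lemma 8 applies with $a=\pi/(2p+2)$. It gives $|F_\xi|\le C\eta^\alpha$ on polydiscs of a fixed radius about the points $(b_j,0)$ of Lemma 7(iii).

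For a multi-index $\mathbf i$ with $|\mathbf i|=j$, the coefficient of $w^{\mathbf i}$ in $F_\xi(b_j,w)$ is
$$a_j(b_j)\,\frac{j!}{\mathbf i!}\int x^{\mathbf i}\,\xi(dx).$$
Cauchy's estimate and Lemma 7(iii) therefore give $|\int x^{\mathbf i}d\xi|\le C^{j+1}\eta^\alpha$.

By Bernstein's growth inequality and Cauchy's estimate, the absolute coefficients of a polynomial $g$ of degree at most $m$ sum to at most $C^m\|g\|_\infty$. Hence
$$\Big|\int g\,d\xi\Big|\le C^me^{-\alpha A_0m/(2T)}\|g\|_\infty\le e^{-m}\|g\|_\infty$$
for sufficiently large $A_0$, since $C$ and $\alpha$ do not depend on $A_0$.

By the Hahn–Banach and Riesz theorems, the supremum of the left side over all such $\xi$ is the uniform distance from $g$ to $V_{\boldsymbol\gamma}$. Apply this to a best polynomial approximant of $f$, whose norm is at most $2\|f\|_\infty$. ∎

### B.2 Theorem 1 Proof

Put $\kappa=c_1/\sigma$ and $\lambda_*=\log(32/c_1)$. Let $W=\sum_ke^{-\lambda d}W_k$ be the total mass of (3.3). Let $U$ be the same integral with the additional factor $e^{\kappa nD^2(\mu,\mu_0)/4}$. By Lemma 5,
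$$EU\le\sum_{d\ge2}(16e^{-\lambda}/\kappa)^d\le1 .$$
Applying Jensen's inequality first to the posterior and then to the data gives
$$\frac{\kappa n}4\,E\int D^2(\mu,\mu_0)\,\Pi(d\mu\mid\mathcal D_n)\le E\log U-E\log W\le-E\log W.\tag{B.1}$$

Given $m$, take $k=\lceil Cm^p\rceil$, with $C$ large enough that Theorem 2 applies and $e^{-ck}\le e^{-2m}$. Put $\delta=E_m(\mu_0)+3Ke^{-m}$. If $k>n/8$ or $\delta>1$, the claim follows from $D\le1$. Otherwise, Theorem 2 and Lemma 6 give
$$-E\log W\le\lambda d+C+C(n\delta^2+d)/\sigma .$$
Substituting in (B.1) proves the bound. For $\mathcal H^s$, take $m=\lceil n^{1/(2s+p)}\rceil$.

For frozen hidden weights, replace $\nu^k$ by a point mass. Lemma 5 holds for each $\boldsymbol\gamma$, and the proof of Lemma 6(b) applies for almost every draw in $\Gamma$. Draws outside $\Gamma$ contribute at most $e^{-2m}$. ∎

### B.3 Theorem 3 Proof

Let $\Theta_k$ consist of the width $k$ parameters with all $|\gamma_j|\le n$ and all $|\beta_j|\le e^{n^4}$.

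**Step 1: prior mass outside the sieve.** With probability tending to one, the covariates are pairwise at least $n^{-3}$ apart. Fix such a design, a width $k$ and an index $j\ge1$. Condition on the other hidden weights, and choose a unit vector $u$ orthogonal to all columns of $L$ except that of node $j$. The prior variance of $\beta_j$ given $\boldsymbol\gamma$ is then at most $n/F(\gamma_j)^2$, where $F(\gamma)=\sum_iu_i\phi_\gamma(X_i)$.

Write $\gamma_j=(b,w)$, $\zeta=e^b$ and $y_i=e^{-w^TX_i}$. Then
$$F(\gamma_j)=\frac{\zeta\,P(\zeta)}{\prod_i(\zeta+y_i)},\qquad P(\zeta)=\sum_iu_i\prod_{l\ne i}(\zeta+y_l).$$
Outside an event of prior probability $e^{-cn^2}$, the following all hold:

- $|\gamma_j|\le n$;
- $|w^T(X_i-X_l)|\ge e^{-n^2}$ for all $i\ne l$;
- $\zeta$ is at least $e^{-n^2}$ from every root of $P$.

The last statement uses that $\zeta$ has a bounded density and is independent of $w$.

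Choose $i$ with $|u_i|\ge n^{-1/2}$. Then $|P(-y_i)|=|u_i|\prod_{l\ne i}|y_l-y_i|\ge e^{-Cn^3}$. Each root $\omega$ satisfies $|y_i+\omega|\le e^{Cn^2}|\zeta-\omega|$. Factoring $P$ gives $|P(\zeta)|\ge e^{-Cn^3}$, and hence $|F(\gamma_j)|\ge e^{-Cn^3}$.

Normal tail bounds now give $|\beta_j|\le e^{Cn^3}$ for all $j\ge1$, except with probability $e^{-cn^2}$. The same holds for $\beta_0=\mu(X_1)-\sum_j\beta_j\phi_{\gamma_j}(X_1)$, because $\mu(X_1)$ is conditionally centered normal with variance at most $n$. So the complement of $\bigcup_k\Theta_k$ has prior mass at most $e^{-cn^2}$.

**Step 2: entropy.** We count sign patterns, as in Goldberg and Jerrum (1995). By Lemma 7(ii), replacing $\psi$ by a polynomial of degree $n^6$ changes any network in $\Theta_k$ by at most $n^{-2}$. At a fixed $x$, the modified network $\tilde\mu(x)$ is a polynomial of degree at most $n^6+1$ in its $(p+2)k+1$ parameters.

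Warren's (1968) theorem implies that $N$ polynomials of degree at most $J$ in $v\le N$ variables have at most $(8eJN/v)^v$ sign patterns. For arbitrary $x_1,\dots,x_{2n}$, apply this to
$$\tilde\mu(x_i)-\mu_0(x_i)-j/n^2,\qquad i\le2n,\quad |j|\le n^3 .$$
It follows that the vectors of values of $\mu-\mu_0$, clipped to $[-n,n]$, have a cover of size $e^{Ck\ell}$ and radius $3n^{-2}$ in the maximum norm.

**Step 3: a uniform lower bound on $Z_n$.** With probability tending to one, $\max_i|\varepsilon_i|\le n$. Clipping $u$ to $[-n,n]$ then cannot increase $z_i(u)$. Condition on the covariates, and apply Lemma 1 at $\sigma_*$ and Markov's inequality to each vector in the cover. A union bound over the covers and over $k$ shows that, with probability tending to one,
$$Z_n(\mu)\ge c_1\sum_i\min\{(\mu-\mu_0)^2(X_i),1\}-Ck\ell\quad\text{on every }\Theta_k .$$

For a class of functions bounded by 1, Theorem 11.2 of Györfi et al. (2002) states that
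$$P\big(\exists f:\|f\|_{L_2(P_X)}>2\|f\|_n+t\big)\le3\,E\mathcal N\,e^{-nt^2/288}.$$
Here $\mathcal N$ is the empirical $L_2$ covering number at radius $\sqrt2t/24$ on $2n$ points. Apply this to $f=\min(|\mu-\mu_0|,1)$ with $t^2=Ck\ell/n$, and sum over $k$. With probability tending to one,
$$Z_n(\mu)\ge c_2nD^2(\mu,\mu_0)-C_2k\ell\quad\text{on every }\Theta_k.\tag{B.2}$$

**Step 4: the posterior ratio.** Put $\delta=(\ell^2/n)^{s/(2s+p)}$. Apply Theorem 2 and Lemmas 2 and 6 with $k\asymp n\delta^2/\ell^2$. With probability tending to one,
$$\int R(Z_n)\,d\Pi\ge\pi_n(k)(2\pi n)^{-d/2}W_k\ge e^{-Cn\delta^2}.$$
Split the numerator on $\{D^2(\mu,\mu_0)>M\delta^2\}$ into three parts, and use (B.2) and Lemma 2.

- Sieves with $C_2k\ell\le c_2Mn\delta^2/2$ contribute at most $e^{-cMn\delta^2}$.
- Each larger sieve contributes at most $\pi_n(k)e^{Ck\ell}\le e^{-k\ell^2/2}$, since $k\ell=o(n)$. Their sum is at most $e^{-cMn\delta^2\ell}$.
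- The complement of the sieves contributes at most $e^{Cn\ell-cn^2}$.

For a sufficiently large constant $M$, the ratio tends to zero. ∎

### B.4 Theorem 4 Proof

We may assume that $k$ is large. By Theorem 2, Lemma 6(b) applies with $\delta=Ck^{-s/p}$, and $n\delta^2\le Ck$. Thus, for a constant $C_3$,
$$W_k\ge e^{-C_3d}\tag{B.3}$$
with probability at least $1-C/k$.

Put $\kappa=c_1/\sigma$. By Lemma 5 and Markov's inequality, outside a further event of probability $e^{-d}$,
$$\Pi\big(D(\mu,\mu_0)>C_*\sqrt{k/n}\mid\mathcal D_n\big)\le e^{-\kappa C_*^2k/4}(16e^{C_3+1}/\kappa)^d .$$
This is at most $e^{-k}$ for large $C_*$.

For the second inequality, let $M\ge2$ be an integer. Consider two networks $\mu,\mu'$ with Gram matrices $G,G'$, and define
$$J=\int1\Big\{D^2(\mu,\mu')\le\frac d{Mn}\Big\}(\det G\det G')^{1/2}e^{-\{Z_n(\mu)+Z_n(\mu')\}/\sigma}\,d\beta\,d\beta'\,\nu^k(d\boldsymbol\gamma)\,\nu^k(d\boldsymbol\gamma').$$
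Put $\Delta=\mu-\mu_0$ and $g=\mu'-\mu$. Apply the Cauchy–Schwarz inequality, Lemma 1 at $\sigma/2$, and (A.1). Given the covariates, the mean of the exponential factor is at most
$$\exp\Big\{-\frac\kappa2\sum_{i\le n}h(\Delta(X_i))-\frac\kappa4\sum_{i\le n}h(g(X_i))\Big\}.$$

Introduce independent covariates $X_{n+1},\dots,X_{Mn}$. Since $Ee^{-\kappa h(g(X))/4}\ge1-D^2(\mu,\mu')$ and $d/(Mn)\le1/2$,
$$1\Big\{D^2(\mu,\mu')\le\frac d{Mn}\Big\}\le e^{2d}\,E\exp\Big\{-\frac\kappa4\sum_{i=n+1}^{Mn}h(g(X_i))\Big\}.$$
Let $G''$ be the Gram matrix of $\boldsymbol\gamma'$ on all $Mn$ covariates. Apply Lemma 3 first to the integral over $\beta'$, using all $Mn$ rows. The resulting bound does not depend on $\beta$. Then apply it to the integral over $\beta$, using the first $n$ rows. This gives
$$EJ\le\Big(\frac{128e^2}{\kappa^2}\Big)^d\int E\Big(\frac{\det G'}{\det G''}\Big)^{1/2}\nu^k(d\boldsymbol\gamma')\le\Big(\frac{128e^2}{\kappa^2\sqrt M}\Big)^d .$$
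The last step uses exchangeability and Lemma 4, in which $q\le M^{-d}$.

Choose $M$ so that $EJ\le e^{-(2C_3+3)d}$. By Markov's inequality and (B.3), $J/W_k^2\le e^{-2d}$ with probability at least $1-C/k$. Two independent posterior draws are then within $\sqrt{d/(Mn)}$ of each other with probability at most $e^{-2d}$. Every ball of half that radius therefore has posterior mass at most $e^{-d}$. Take $c_*=1/(2\sqrt M)$.

Finally, a ball of posterior mass greater than $e^{-k}$ has radius $r>c_*\sqrt{k/n}$ and meets $\{\mu:D(\mu,\mu_0)\le C_*\sqrt{k/n}\}$. Its center is thus within $(1+C_*/c_*)r$ of $\mu_0$. ∎

### B.5 Theorem 5 Proof

Take $t$ with $n\delta_n^2\le t\le n$. For $u=2^jt\le4n\ell^2$, $j\ge0$, put $T_u=u^{1/(p+2)}$ and $N_u=\lceil16\sigma_1^2T_u^p\rceil$. Let $\mathcal F_u$ be the class in Lemma 9(a) with $T=T_u$ and $N=N_u$. Its entropy is at most $H_u=Cu^{p/(p+2)}\ell^{p+1}$, which is both $o(u)$ and $o(n)$, uniformly in $u$. For large $n$,
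$$\Pi(\mathcal F_u^c)\le\big(Cn^Ae^{-T_u^2/(4\sigma_1^2)}\big)^{N_u}+e^{-cn^2}\le e^{-u}.$$

Apply Lemma 1 and (A.2) at $\sigma_*$, followed by Markov's inequality, to the centers of the covering balls. A union bound shows that, with probability tending to one,
$$Z_n(\mu)\ge cnD^2(\mu,\mu_0)-CH_u\quad\text{on every }\mathcal F_u.\tag{B.4}$$
Summing over the sets $\mathcal F_{2u}\setminus\mathcal F_u$ and using Lemma 2 gives
$$\int_{\mathcal F_t^c}R(Z_n)\,d\Pi\le\sum_{u<n\ell^2}e^{-u+CH_{2u}}+e^{Cn\ell-n\ell^2}\le e^{-t/2}.\tag{B.5}$$
If $\delta\to0$ and $n\delta^2\to\infty$, Lemmas 2 and 6(a) also show that
$$\Pi(\|\mu-\mu_0\|_\infty\le\delta)\ge e^{-n\delta^2}\quad\Longrightarrow\quad\int R(Z_n)\,d\Pi\ge e^{-Cn\delta^2}\tag{B.6}$$
with probability tending to one. All these statements are uniform in $\mu_0$.

**Part (a).** We compare prior masses, following the scheme of Castillo (2008). Take $t=n\delta_n^2$ and $M=\lceil n^{1/(2s+p+2)}\ell^3\rceil$. Place smooth bumps of height $cM^{-s}$ on subsets of a regular grid of $M^p$ cells. The Varshamov–Gilbert bound gives $e^{cM^p}$ such functions in $\mathcal H^s$, at mutual $D$-distance at least $cM^{-s}$.

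Since $H_t=o(M^p)$, one of them is at $D$-distance at least $cM^{-s}/3$ from all of $\mathcal F_t$. Call it $\mu_{0,n}$. Its uniform norm is at most $CM^{-s}$, so Lemma 9(b) verifies the hypothesis of (B.6) with $\delta=CM^{-s}$.

Here $n\delta^2=o(t)$. By (B.5), the posterior mass of $\mathcal F_t$ tends to one. Since $M^{-s}\asymp\delta_n\ell^{-3s}$, part (a) follows.

**Part (b).** Apply Lemma 10 to $\mu_0$ with $M=\lfloor c\,n^{1/(2s+p+2)}/\ell\rfloor$. For small $c$, the approximating network has $N\le n^{p/(2s+p+2)}\le k$ nodes. Its squared parameter norm is at most $CM^{p+2}\ell^p=o(n\delta_n^2)$.

Require the intercept and the parameters of the first $N$ nodes to lie within $n^{-C}$ of those of the approximant. This has prior probability at least $\exp(-CM^{p+2}\ell^p-CN\ell)$. Control the remaining nodes by Lemma 9(b). The hypothesis of (B.6) then holds with $\delta=C\delta_n\ell^s$.

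Take $t$ to be a sufficiently large multiple of $n\delta^2$. By (B.5) and (B.6), $\mathcal F_t^c$ has vanishing posterior mass. By (B.4) and Lemma 2, so does $\mathcal F_t\cap\{D(\mu,\mu_0)>C\delta\}$ for large $C$. ∎
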